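# THE BEST CONSTANTS FOR INFINITELY CONTINUABLE ALGORITHMS OF APPROXIMATION OF CONVEX FUNCTIONS IN $L_q([0,1])$

Claude

*Autonomous unpublished manuscript*

***Summary.*** An algorithm for choosing nodes is infinitely continuable if it is not told the number $N$ of steps. Sonnevend asked whether such an algorithm can recover each convex function with at most $k$ times the error of its individually best $N$ nodes, up to a remainder of lower order. For functions of one variable, with a remainder $o(N^{-2})$ depending on the function, we prove that it can and we find the least $k$. For integration it is $3/(8\ln^3 2)=1.126\ldots$, whether or not derivatives are measured. When derivatives are measured we find it for every $L_q$; for uniform approximation with bounded slopes it is $1/\ln^2 2=2.081\ldots$. No smoothness is assumed, and the lower bound holds even if the function is known beforehand. We also show that the equality of the optimal passive and sequential global errors of integration, valid on Sonnevend's standard sets for a given $N$, fails on each of them for infinitely continuable algorithms. When the values at the ends and at the midpoint are prescribed, sequential choice gains asymptotically the exact factor $(8/3)\ln 2=1.848\ldots$.

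**1. Definitions. Preliminaries.** We consider continuous convex functions on $[0,1]$. The class $K^0$ is one of the standard sets of [1]:

$W_1$: $x(0)=c_0$, $x(1)=c_1$, $d_0\le x'\le d_1$, where $d_0<c_1-c_0<d_1$;

$W_2$: $x(0)=c_0$, $x(1/2)=c_{1/2}$, $x(1)=c_1$, where $2c_{1/2}<c_0+c_1$.

Errors are measured in $L_q$, $1\le q\le\infty$. For $q=\infty$ only $W_1$ is admitted. A measurement at a node $t\in(0,1)$ gives $x(t)$ (pattern $M_0$), or $x(t)$ and some subgradient $g(t)$ (pattern $M_1$).

The nodes $t^N=(t_1,\dots,t_N)$ and the points with prescribed values divide $[0,1]$ into *cells*. The largest function of $K^0$ compatible with the measurements is the broken line $U$ which interpolates $x$ at the ends of the cells. Following the Remark in [1, §2], put

$$e_q(t^N,x)=\sup\{\|U-y\|_q:\ y\in K^0\text{ compatible with the measurements}\}. \tag{1}$$

For $q=1$ this is the length of the range of possible integrals. For $W_1$ and $M_1$ it is the $L_q$ diameter of the set of compatible functions. The individually best error is $e_q(N,x)=\inf_{t^N}e_q(t^N,x)$.

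A sequential algorithm chooses each node from the earlier measurements; a passive one ignores them. The global error $e_q(A^N,K^0)$ of an $N$-step algorithm is the supremum of its errors $e_q(A^N,x)$ over $x\in K^0$. Its infimum over all sequential $A^N$ is denoted by $e_q^{\rm seq}(N,K^0)$. An *infinitely continuable* algorithm $B^\infty$ produces an infinite sequence of nodes, and $B^N$ denotes its first $N$ steps.

Section 2 of [1] raises two questions about such algorithms. One concerns the constant in $e_q(B^N,K^0)\le a\,e_q^{\rm seq}(N,K^0)$. The other, stated there as an open problem for $q=1,\infty$, is whether some $B^\infty$ and $k$ satisfy

$$e_q(B^N,x)\le k\,e_q(N,x)+o\big(e_q^{\rm seq}(N,K^0)\big),\qquad x\in K^0. \tag{2}$$

We understand the remainder for each fixed $x$. Proposition 1 shows that for $M_1$ it cannot be uniform in $x$.

Let $x''$ be the second derivative, which exists almost everywhere, and put

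$$\gamma=\frac q{2q+1},\quad \rho=(x'')^\gamma,\quad R=\int_0^1\rho\,dt,\quad b_q=\frac{(q+1)^{-1/q}}4,\quad J_q(x)=b_qR^{1/\gamma},$$

$$\kappa_q=\frac1{\ln^22}\left(\frac{1-4^{-q}}{q\ln4}\right)^{1/q}. \tag{3}$$

For $q=\infty$ we take the limiting values. In particular,

$$\kappa_1=\frac3{8\ln^32},\qquad \kappa_\infty=\frac1{\ln^22}.$$

The integral $R$ is finite by Lemma 4 below.

For smooth functions, formulas of the type $e_q(N,x)\sim J_q(x)N^{-2}$ are classical [1, 2]. Continuable algorithms with global errors of the optimal order are given in [1, 3]. For smooth convex bodies, Kamenev [4] showed that certain sequential methods come within a constant factor of the best approximation. Without smoothness, bounds for individual functions are known up to logarithmic factors [5], and in the Hausdorff metric no algorithm has a bounded nonasymptotic ratio to the optimal number of points [6]. Nested nodes of optimal order have also been studied in quantization [7]. The closest exact result known to us is the theorem of de Bruijn and Erdős [8] on the largest gap of a sequence, which is the source of the number $\ln2$ in (3).

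We need the following local facts. At almost every $t$, for any choice of subgradients,

$$g(s)=x'(t)+x''(t)(s-t)+o(|s-t|). \tag{4}$$

For an interval $I$, let $H(I)$ be the vertical height of the triangle formed by the chord and the supporting lines at the two ends. Let $\Delta_\theta(I)$ be the height of the chord above $x$ at the point dividing $I$ in the ratio $\theta:(1-\theta)$. If $I\ni t$ shrinks to $t$, then (4) gives

$$H(I)=\tfrac14x''(t)|I|^2+o(|I|^2),\qquad \Delta_\theta(I)=\tfrac12\theta(1-\theta)x''(t)|I|^2+o(|I|^2). \tag{5}$$

Let $\Omega$ be the set of $t\in(0,1)$ where (4) holds with $x''(t)>0$. For $t\in\Omega$, the $L_q(I)$ distance between the upper and the lower boundary of the triangle is

$$4b_qH(I)|I|^{1/q}=(b_q+o(1))\,(\rho(t)|I|)^{1/\gamma}. \tag{6}$$

By the theorems of Egorov and Lusin, there are compact sets $G\subset\Omega$, with $|\Omega\setminus G|$ arbitrarily small, on which $x''$ is continuous and (4)–(6) are uniform in $t$. We call them *good* sets.

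**2. A Lower Bound for Infinite Sequences of Nodes.** In this section the nodes may depend on $x$ in any way.

Theorem 1. *Let $1\le q\le\infty$. For both patterns, every $x\in K^0$ and every infinite sequence of nodes,*

$$\limsup_{N\to\infty}N^2e_q(t^N,x)\ge\kappa_qJ_q(x). \tag{7}$$

Proof. We begin with a statement about partitions. Its second part is the bound of [8] in averaged form. Entropy has been used before in the study of interval splitting; see [9].

Lemma 1. *Let $\nu$ be a probability measure without atoms on $[0,1]$, and let $\alpha\ge3$. Consider a sequence of finite partitions into intervals, each obtained from the preceding one by cutting at most one interval in two. For the $N$-th partition put $S_N=\sum_I\nu(I)^\alpha$ and $m_N=\max_I\nu(I)$. Then*

$$\liminf_{n\to\infty}\frac1{\ln n}\sum_{N\le n}N^{\alpha-2}S_N\ge C_\alpha:=\frac{1-2^{1-\alpha}}{(\alpha-1)\ln^\alpha2},\qquad \liminf_{n\to\infty}\frac1{\ln n}\sum_{N\le n}m_N\ge\frac1{\ln2}.$$

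*In particular, $\limsup N^{\alpha-1}S_N\ge C_\alpha$ and $\limsup Nm_N\ge1/\ln2$.*

Let $h(\theta)=-\theta\ln\theta-(1-\theta)\ln(1-\theta)$ and $z=(2\theta-1)^2$. We first check that

$$\left(\frac{h(\theta)}{\ln2}\right)^\alpha\le1-z\le\frac{1-\theta^\alpha-(1-\theta)^\alpha}{1-2^{1-\alpha}}. \tag{8}$$

On the left it suffices to take $\alpha=3$. Since $h''\le-4$, we have $h/\ln2\le1-z/\ln4$. The convex function $(1-z/\ln4)^3$ is at most $1-z$ at $z=0$ and at $z=0.9$, hence between them. For $z\ge0.9$, use $\ln(1+s)\le\sqrt s$, which gives $h\le\sqrt{1-z}$, together with $\sqrt{0.1}<\ln^32$.

On the right, put $u=\sqrt z$. The derivative of $\theta^\alpha+(1-\theta)^\alpha$ with respect to $u$ is a positive multiple of $(1+u)^{\alpha-1}-(1-u)^{\alpha-1}$. This is convex and vanishes at $0$, so its quotient by $u$ is nondecreasing. Thus $\theta^\alpha+(1-\theta)^\alpha$ is convex in $z$, and is at most $(1-z)2^{1-\alpha}+z$. This proves (8).

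Let $E_N=-\sum_I\nu(I)\ln\nu(I)$. Cutting a mass $m$ in the ratio $\theta:(1-\theta)$ increases $E_N$ by $mh(\theta)$ and decreases $S_N$ by $m^\alpha(1-\theta^\alpha-(1-\theta)^\alpha)$. By (8),

$$(\alpha-1)C_\alpha\,(E_{N+1}-E_N)^\alpha\le S_N-S_{N+1}. \tag{9}$$

Write $\sum_{N\le n}N^{\alpha-2}S_N=A_n\ln n$. Summation by parts gives

$$n^{\alpha-1}S_n+\sum_{N<n}N^{\alpha-1}(S_N-S_{N+1})\le(\alpha-1)A_n\ln n. \tag{10}$$

From (9), (10) and Hölder's inequality,

$$E_n-E_1\le\left(\frac{A_n\ln n}{C_\alpha}\right)^{1/\alpha}\Big(\sum_{N<n}\frac1N\Big)^{1-1/\alpha}\le\left(\frac{A_n}{C_\alpha}\right)^{1/\alpha}(1+\ln n).$$

Jensen's inequality gives $E_n\ge-\ln S_n/(\alpha-1)$. Along any subsequence on which $A_n$ is bounded, (10) therefore yields $E_n\ge\ln n-O(\ln\ln n)$. Hence $\liminf A_n\ge C_\alpha$.

The second assertion follows in the same way from $E_{N+1}-E_N\le m_N\ln2$, $E_n\ge-\ln m_n$ and $nm_n\le\sum_{N\le n}m_N$. The lemma is proved.

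Lemma 2. *Let $G$ be good, $\nu(I)=\int_{I\cap G}\rho\,dt$ and $\eta>0$. Every system of nodes with sufficiently small error satisfies*

$$e_q(t^N,x)\ge(1-\eta)\,b_q\Big(\sum_I\nu(I)^{2q+1}\Big)^{1/q},$$

*where the sum is over the cells. For $q=\infty$ the last factor is $\max_I\nu(I)^2$.*

Fix a small $\delta>0$. A cell of length at least $\delta$ which meets $G$ contains an interval of length $\delta$ which meets $G$. By (5), $\|U-x\|_1$ is then at least a positive number independent of the nodes. So if the error is small enough, all cells meeting $G$ are shorter than $\delta$, and they stay away from $0$ and $1$.

On each such cell, replace $x$ by the lower boundary of its triangle, using the measured subgradients where there are any. The resulting function is convex and compatible with the measurements. Now apply (6), noting that $\nu(I)\le(1+o(1))\rho(t)|I|$ uniformly for $t\in I\cap G$ as $\delta\to0$. This proves Lemma 2.

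In (7) we may assume that $R>0$ and that the errors, which are nonincreasing, tend to zero. Apply Lemma 1 to the normalized measure of Lemma 2, with $\alpha=2q+1$ if $q<\infty$; here $C_{2q+1}^{1/q}=\kappa_q$. Letting $\eta\to0$ and $\nu([0,1])\to R$, we obtain (7), q.e.d.

There are at most $N+2$ cells, so Lemma 2 and Hölder's inequality also give

$$\liminf_{N\to\infty}N^2e_q(N,x)\ge J_q(x)\qquad\text{for every }x\in K^0. \tag{11}$$

Remark 1. For $q=1$, and by the Cauchy inequality for $q=\infty$, the proof bounds from below the logarithmic means of $N^2e_q(t^N,x)$. By Fatou's lemma, in these two cases (7) also holds for the expected error of a random sequence of nodes.

**3. Passive and Sequential Continuable Algorithms of Integration.** Here $q=1$. Put

$$a_{\rm seq}(K^0)=\inf_{B^\infty}\ \limsup_{N\to\infty}\frac{e_1(B^N,K^0)}{e_1^{\rm seq}(N,K^0)},$$

and define $a_{\rm pas}(K^0)$ by restricting the infimum to passive $B^\infty$. When $N$ is given (even, in the case $W_2$), passive algorithms are optimal by [1, Theorem 1 and Corollary 1]. This changes when $N$ is not given.

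Theorem 2. *For both patterns and every standard set,*

$$a_{\rm seq}(K^0)=\frac3{8\ln^32}.$$

*This value is approached by algorithms which make finitely many passive measurements and then fix all remaining nodes at once. For passive algorithms,*

$$a_{\rm pas}(K^0)=\frac1{\ln^22}\quad\text{for }W_2,\qquad 1.42<\frac4{(1+\sqrt2)^2\ln^22}\le a_{\rm pas}(K^0)\le\frac1{\ln^22}\quad\text{for }W_1.$$

Proof. Describe $y\in K^0$ by its second derivative $\mu$, a nonnegative measure.

For $W_1$, include in $\mu$ the atoms $y'(0+)-d_0$ at $0$ and $d_1-y'(1-)$ at $1$. Then $\mu$ ranges over all measures with mass $d=d_1-d_0$ and barycentre $\bar s=(d_1-c_1+c_0)/d\in(0,1)$. Put

$$\sigma(r)=2\bar sr+(1-2\bar s)r^2,\qquad\lambda(s)=\bar s^2+(1-2\bar s)s,\qquad\Lambda=d\,\bar s(1-\bar s)/2.$$

For $W_2$, put $\Lambda=c_0+c_1-2c_{1/2}$. Then $\mu$ ranges over all measures on $(0,1)$ with $\int\min(s,1-s)\,d\mu=\Lambda$. Put

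$$\sigma(r)=2r^2\quad(r\le1/2),\qquad\sigma(1-r)=1-\sigma(r),\qquad\lambda(s)=2\min(s,1-s).$$

In both cases $\sigma$ is an increasing map of $[0,1]$ onto itself, and

$$\sigma'(r)^2=4\lambda(\sigma(r)),\qquad\tfrac12\int\lambda\,d\mu=\Lambda\quad\text{for all }y\in K^0. \tag{12}$$

The optimal nodes of [1] are the images of equidistant points under $\sigma$. We call $|\sigma^{-1}(I)|$ the *parameter length* of $I$.

If $U$ interpolates $y$, then

$$\int_0^1(U-y)\,dt=\int\Phi\,d\mu,\qquad\Phi(s)=\tfrac12(s-u)(v-s)\ \text{ on the cell }[u,v]. \tag{13}$$

For either pattern, the global error of passive nodes is the supremum of (13) over $y\in K^0$.

Lemma 3. *On a cell of parameter length $l$ we have $\Phi\le l^2\lambda/2$.*

Let $s=\sigma(r)$, $u=\sigma(r-l_0)$ and $v=\sigma(r+l_1)$. On this range $\sigma$ is a single quadratic polynomial, with leading coefficient $\beta$, say. With $w=\sigma'(r)$,

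$$2\Phi(s)=(l_1w-\beta l_0l_1)(l_0w+\beta l_0l_1)\le w^2(l_0+l_1)^2/4=l^2\lambda(s),$$

as asserted.

*The normalization and the sequential lower bound.* By Lemma 3, the nodes $\sigma(j/(N+1))$ have global error at most $\Lambda(N+1)^{-2}$.

The measure $\Lambda\lambda^{-3/2}ds$ corresponds to a function $\bar x\in K^0$. Indeed, $\int\lambda^{-1/2}ds=2$ by (12), which settles the case $W_2$. For $W_1$, direct integration shows that the mass is $d$. The mean of $\lambda$ is therefore $2\Lambda/d=\lambda(\bar s)$, so the barycentre is $\bar s$ (by symmetry if $\bar s=1/2$). In this case $\bar x$ is the parabola of [1].

We have $J_1(\bar x)=\Lambda$, so (11) gives

$$e_1(N,\bar x)\sim e_1^{\rm seq}(N,K^0)\sim\Lambda N^{-2}. \tag{14}$$

Theorem 1, applied to $\bar x$, now gives $a_{\rm seq}\ge\kappa_1$.

*Passive algorithms.* Following [8], let $r_j$ be the fractional part of $\log_2(2j+1)$. The points $r_1,\dots,r_N$ leave gaps of lengths $\log_2(1+1/j)$, $N<j\le2N+1$. By Lemma 3, the nodes $\sigma(r_j)$ show that $a_{\rm pas}\le1/\ln^22$.

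For the lower bounds we use

$$\sup_{u<s<v}\frac{(s-u)(v-s)}s=(\sqrt v-\sqrt u)^2.$$

For $W_2$ and a cell $[u,v]\subset[0,1/2]$, let $\mu$ be an atom of mass $\Lambda/s$ at $s\in(u,v)$. By (13), the global error is at least $\Lambda(\sqrt v-\sqrt u)^2/2$, which is $\Lambda$ times the squared parameter length of the cell. The other half is symmetric. Lemma 1 gives $a_{\rm pas}\ge1/\ln^22$.

For $W_1$, adjoin the node $\bar s$; this does not increase the error. For a cell $[u,v]\subset[\bar s,1]$, put mass $d\bar s/s$ at $s\in(u,v)$ and the remaining mass at $0$. Treat the cells in $[0,\bar s]$ symmetrically. The global error is then at least $(d/2)\max_I\nu(I)^2$, where

$$\nu([u,v])=\begin{cases}\sqrt{\bar s}\,(\sqrt v-\sqrt u),&u\ge\bar s,\\ \sqrt{1-\bar s}\,(\sqrt{1-u}-\sqrt{1-v}),&v\le\bar s.\end{cases}$$

The total mass of $\nu$ is

$$\sqrt{\bar s}+\sqrt{1-\bar s}-1=\frac{2\sqrt{\bar s(1-\bar s)}}{1+\sqrt{\bar s}+\sqrt{1-\bar s}}\ge\frac{2\sqrt{\bar s(1-\bar s)}}{1+\sqrt2}.$$

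Lemma 1 gives the stated bound.

*The sequential upper bound.* Fix a large even $m$. First measure the values at the interior points among $\sigma(j/m)$ and $\sigma(j/m+m^{-2})$, $0\le j<m$. This gives $2m$ cells $I_j$, whose parameter lengths $l_j$ are alternately $m^{-2}$ and less than $1/m$.

Let $\psi_j$ be the broken line which equals $\lambda$ at the two ends of $I_j$ and $0$ at all other ends of cells. Then $\psi_j=\lambda$ on $I_j$. The numbers

$$w_j=\frac1{2\Lambda}\int\psi_j\,d\mu$$

are determined by the measurements, because the $\mu$-integral of a hat function is a jump of the slope of $U$. At $0$ and $1$ we use $d_0,d_1$ in the case $W_1$, while for $W_2$ the function $\lambda$ vanishes there. The $\psi_j$ with $j$ of one parity have sum at most $\lambda$, so the corresponding $w_j$ have sum at most $1$.

Put $v_j=(w_jl_j^2)^{1/3}$. Then $v_j\le m^{-2/3}$, and Hölder's inequality gives $\sum v_j\le1+m^{-2/3}$. Add the same number to all $v_j$ so that their sum becomes $V=1+2m^{-2/3}$, and divide by $V$. We obtain numbers $p_j$ with

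$$\sum p_j=1,\qquad v_j\le Vp_j,\qquad m^{-2}/6\le p_j\le2m^{-2/3}.$$

If each $I_j$ is now divided into $n_j$ parts of equal parameter length, then by (13) and Lemma 3 the error is at most

$$\Lambda\sum_jw_jl_j^2n_j^{-2}\le\Lambda V^3\sum_jp_j^3n_j^{-2}. \tag{15}$$

Let $P_j=p_1+\dots+p_j$. Start with $n_j=\lceil m^3p_j2^{P_j}\rceil$, which takes at most $2m^3+2m$ nodes. Then double $n_1,n_2,\dots,n_{2m}$ in turn, and repeat this cycle for ever.

Suppose that $k$ cycles are complete and $n_i$ is being doubled, and write $P=P_i$. Comparing Riemann sums with integrals, we get

$$N\le(1+\varepsilon_m)\,2^km^3\int_P^{P+1}2^z\,dz=(1+\varepsilon_m)\,\frac{2^{k+P}m^3}{\ln2}.$$

In the same way, (15) for the subdivision already completed gives

$$e_1(B^N,x)\le(1+\varepsilon_m)\,\Lambda\,4^{-k}m^{-6}\int_P^{P+1}4^{-z}dz=(1+\varepsilon_m)\,\frac{3\Lambda}{8\ln2}\,4^{-k-P}m^{-6}.$$

Here $\varepsilon_m\to0$ as $m\to\infty$, independently of $x$, $k$ and $i$, because $\max p_j\to0$ and $m^3p_j\ge m/6$. Thus $N^2e_1(B^N,K^0)\le(1+\varepsilon_m)^3\kappa_1\Lambda$ for all $N\ge2m^3+2m$, q.e.d.

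**4. A Sequential Method with the Best Individual Errors.** Equality in (9) asks for cuts into halves. Exact bisection, however, makes intervals of the same generation ready for cutting at the same time. For $x=t^2/2$ and $M_1$, bisecting the interval with the largest error gives

$$\limsup N^2e_1/J_1=\max_{0\le y\le1}(1+y)^2(1-3y/4)=343/243,\qquad\limsup N^2e_\infty/J_\infty=4.$$

We therefore cut unequally, as in Kakutani's procedure [10], and let the asymmetry tend slowly to zero.

Define a binary tree of intervals with root $[0,1]$, of generation $0$. An interval of generation $k-1$ is cut in the ratio $\theta_k:(1-\theta_k)$, where

$$\theta_k=\frac12+\frac1{6\sqrt k}.$$

For an interval $I$ of generation $k\ge1$ with parent $I'$, put

$$\hat H(I)=\tfrac12\Delta_{\theta_k}(I')\quad\text{if }q<\infty,\qquad\hat H(I)=H(I)\quad\text{if }q=\infty.$$

For $q<\infty$ this requires function values only. For $q=\infty$ we use the measured subgradients and the slopes $d_0,d_1$.

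Algorithm 1. Measure at the cutting point of $[0,1]$. At each later step, take an interval of the current partition with the largest value of $\hat H(I)|I|^{1/q}$, measure at its cutting point, and replace it by its two children.

Theorem 3. *Let the pattern be $M_1$ and $1\le q\le\infty$, or let it be $M_0$ and $q=1$. For every $x\in K^0$, Algorithm 1 satisfies*

$$\limsup_{N\to\infty}N^2e_q(B^N,x)\le\kappa_qJ_q(x).$$

Proof. Put $\ell(I)=(4\hat H(I)|I|^{1/q})^\gamma$ and $\ell([0,1])=\infty$. Let $I^k(t)$ be the interval of generation $k$ containing $t$; we disregard the countably many cutting points. By (5),

$$\frac{\ell(I^k(t))}{|I^k(t)|}=\left(\frac{4\hat H(I^k(t))}{|I^k(t)|^2}\right)^\gamma\longrightarrow\rho(t)\quad\text{almost everywhere.} \tag{16}$$

Let $F(t)$ be the supremum of the left side over $k\ge1$. We estimate it by a maximal function, a device used for adaptive approximation in [11].

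Lemma 4. *The function $F$ is integrable.*

The Hardy–Littlewood maximal function $\mu^*$ of a finite measure satisfies Kolmogorov's inequality $\int_S(\mu^*)^\gamma\le C|S|^{1-\gamma}\|\mu\|^\gamma$ for $0<\gamma<1$. Let $\mu$ be the measure associated with $x$ in Section 3. Both $H(I)$ and $\Delta_\theta(I)$ are at most $|I|\mu(I)/4$, and a parent is at most three times as long as its child. For $W_1$ this gives $F\le C(\mu^*)^\gamma$, which suffices.

For $W_2$ we have $\gamma<1/2$. Let $t\in[\delta,2\delta]$, where $\delta=2^{-j}$ and $j\ge2$. Parents of length at least $\delta/2$ contribute at most $C\delta^{-2\gamma}$ to $F(t)$, since $x$ is bounded. Shorter parents lie in $[\delta/2,5\delta/2]$, which has $\mu$-measure at most $C/\delta$. So the integral of $F$ over $[\delta,2\delta]$ is at most $C\delta^{1-2\gamma}$. Summing over $j$, and treating the other end likewise, proves the lemma.

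For $\tau>0$, let $\mathcal P_\tau$ consist of the maximal intervals of the tree with $\ell(I)\le\tau$. It is a finite partition, since $\ell(I)\to0$ uniformly as $|I|\to0$. The algorithm reaches exactly this partition after $N_\tau=\#\mathcal P_\tau-1$ steps.

Let $I_\tau(t)$ be the interval of $\mathcal P_\tau$ containing $t$. Its parent has $\ell>\tau$, and so, using (16),

$$\frac\tau{|I_\tau(t)|}\le3F(t)+3\tau,\qquad\frac\tau{|I_\tau(t)|}\to0\quad\text{almost everywhere outside }\Omega. \tag{17}$$

Here and below $\tau\to0$. On $\Omega$, define $Z_\tau$ by $\tau/|I_\tau(t)|=\rho(t)2^{Z_\tau(t)}$. For $t\in\Omega$ all $\ell(I^k(t))$ are positive, so the generation of $I_\tau(t)$ tends to infinity. Applying (16) to this interval and to its parent, we obtain, pointwise,

$$-o(1)\le Z_\tau(t)\le1+o(1). \tag{18}$$

Lemma 5. *If $R>0$, the distribution of $Z_\tau$ under the measure $\rho\,dt/R$ tends to the uniform distribution on $[0,1]$.*

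Put $X_k(t)=\log_2(2^k|I^k(t)|)=\xi_1+\dots+\xi_k$. Under Lebesgue measure the $\xi_j$ are independent. The variable $\xi_j$ equals $\log_2(2\theta_j)$ with probability $\theta_j$, and $\log_2(2-2\theta_j)$ otherwise. Thus $|\xi_j|=O(j^{-1/2})$ and its mean is $O(1/j)$. Consequently $|X_k|=O(\sqrt k)$ and $\int X_k^2\,dt=O(\ln^2k)$.

Let $n=\lfloor\log_2(1/\tau)\rfloor$, and let $k$ be the generation of $I_\tau(t)$. Then

$$Z_\tau=\log_2\tau-\log_2\rho+k-X_k. \tag{19}$$

For fixed $t$, (18) gives $k-n=X_k+O(1)$. Hence $k\sim n$, and

$$|X_k-X_n|\le Cn^{-1/2}|k-n|\le Cn^{-1/2}\big(|X_n|+|X_k-X_n|+O(1)\big).$$

Since $n^{-1/2}X_n\to0$ in measure, also $X_k-X_n\to0$ in measure on $\Omega$.

For a fixed integer $m\ne0$ and all large $j$,

$$\Big|\int_0^1e^{2\pi im\xi_j}dt\Big|^2=1-4\theta_j(1-\theta_j)\sin^2\Big(\pi m\log_2\frac{\theta_j}{1-\theta_j}\Big)\le1-\frac cj$$

with some $c>0$. By independence, $\int fe^{2\pi imX_n}dt\to0$ when $f$ is the indicator of an interval of the tree. By density, the same holds for all $f\in L_1$. Take $f=\rho\,e^{2\pi im\log_2\rho}$ on $\Omega$ and $f=0$ elsewhere. By (19) and Weyl's criterion, $Z_\tau$ is asymptotically uniform modulo $1$. Together with (18), this proves the lemma.

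By (17), (18) and dominated convergence, in the following integrals we may discard the complement of $\Omega$ and truncate $Z_\tau$ to $[0,1]$. Lemma 5 then gives

$$\tau\,\#\mathcal P_\tau=\int_0^1\frac\tau{|I_\tau|}\,dt\longrightarrow R\int_0^12^z\,dz=\frac R{\ln2}. \tag{20}$$

For $q<\infty$, since $\ell(I_\tau)/\tau=(1+o(1))2^{-Z_\tau}$ on $\Omega$, it also gives

$$\tau^{-2q}\sum_{I\in\mathcal P_\tau}\ell(I)^{2q+1}=\int_0^1\Big(\frac{\ell(I_\tau)}\tau\Big)^{2q+1}\frac\tau{|I_\tau|}\,dt\longrightarrow R\,\frac{1-4^{-q}}{q\ln4}. \tag{21}$$

If $R=0$, both limits follow from (17) alone.

For $q=\infty$, the error after $N_\tau$ steps is at most $\max H(I)\le\tau^2/4$. For $q<\infty$ we claim that

$$e_q(B^{N_\tau},x)^q\le b_q^q\sum_{I\in\mathcal P_\tau}\ell(I)^{2q+1}+o(\tau^{2q}). \tag{22}$$

This will finish the proof. Indeed, take $\tau=a/N$ with $a>R/\ln2$. Then $N_\tau\le N$ for large $N$, by (20). Using (21) and (22), or the bound $\tau^2/4$, and letting $a\to R/\ln2$, we get the theorem.

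To prove (22), let $D(I)$ be the supremum of $\|U-y\|_{L_q(I)}$ over compatible $y$. The three known values on the parent $I'$ force $y$ to lie at most $3\Delta_{\theta_k}(I')$ below the chord of $I'$. For both patterns, therefore,

$$D(I)\le6\hat H(I)|I|^{1/q}\le2\ell(I)^{1/\gamma}. \tag{23}$$

*Pattern $M_1$.* By (6) and (16), $D(I_\tau(t))\le(b_q+o(1))\,\ell(I_\tau(t))^{1/\gamma}$ almost everywhere on $\Omega$. Write $\tau^{-2q}\sum D(I)^q$ as an integral, as in (21). Then (17), (23) and dominated convergence give (22).

*Pattern $M_0$, $q=1$.* Fix a good set $G$, an integer $j\ge2$ and a small $\eta>0$. Call an interval $Q$ of the tree a *block* if it meets $G$ and its $2^j$ descendants $j$ generations lower all belong to $\mathcal P_\tau$. Distinct blocks do not overlap. Their lengths tend to zero uniformly, because $\ell>0$ on every interval meeting $G$.

Let $Q$ be a block, $t\in Q\cap G$ and $l=2^{-j}|Q|$. Its $2^j$ intervals have lengths $(1+o(1))l$. Over the inner $2^j-2$ of them, the slopes of a compatible $y$ lie between the slopes of the two outer chords. By (4), these differ by at most $(1+o(1))x''(t)|Q|$. Using (13) on the inner intervals and (23) on the outer ones, we get, uniformly over the blocks,

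$$\int_Q(U-y)\,dt\le\big(1+C2^{-j}+o(1)\big)\frac{x''(t)|Q|\,l^2}8=\big(1+C2^{-j}+o(1)\big)\,b_1\!\!\sum_{I\in\mathcal P_\tau,\ I\subset Q}\!\!\ell(I)^3,$$

where $C$ is absolute.

Now fix $t\in G$, and let $Q$ be the $j$-th ancestor of $I_\tau(t)$. By (4), every descendant of $Q$ lying $i$ generations lower, $1\le i\le j$, has

$$\ell=(1+o(1))\,2^{j-i-Z_\tau(t)}\,\tau.$$

So for small $\tau$, the interval $Q$ is a block whenever $\eta<Z_\tau(t)<1-\eta$. By (17), (18) and Lemma 5, the number of intervals of $\mathcal P_\tau$ outside the blocks is therefore at most

$$\tau^{-1}\Big(2\int_{\Omega\setminus G}\rho\,dt+4\eta R+o(1)\Big).$$

By (23), each of them contributes at most $2\tau^3$ to the error. Since $G$, $j$ and $\eta$ are arbitrary, (22) follows, q.e.d.

Corollary 1. *In the cases of Theorem 3, Algorithm 1 satisfies (2) for each fixed $x\in K^0$ with $k=\kappa_q$. No infinitely continuable algorithm satisfies (2) with a smaller $k$.*

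Proof. By (11), $e_q^{\rm seq}(N,K^0)\ge e_q(N,\bar x)\ge cN^{-2}$ for large $N$. So Theorem 3 and (11) give (2).

For the converse we first note that $e_q^{\rm seq}(N,K^0)=O(N^{-2})$. Indeed, the bound for $\int F$ in Lemma 4 is uniform on $K^0$. Hence $\#\mathcal P_\tau\le C/\tau$ for $\tau\le1$, by (17). The error after $N_\tau$ steps is then at most $C\tau^2$, by (23) or by the bound $\tau^2/4$. The remainder in (2) is thus $o(N^{-2})$.

By Theorem 1, it remains to find $x\in K^0$ with $J_q(x)>0$ and $e_q(N,x)\le(J_q(x)+o(1))N^{-2}$. For $q=1$ take $\bar x$ and use (14). For $M_1$ and $q>1$, take $\bar x$ in the case $W_1$ and the quadratic polynomial in the case $W_2$. Then $x''$ is continuous and positive on $[0,1]$. Choose nodes which divide $\rho\,dt$ into equal parts and use (6). For $W_2$ the two end cells contribute only $O(N^{-2-1/q})$, q.e.d.

Finally, the dependence of the remainder on $x$ cannot be removed, even when $N$ is known.

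Proposition 1. *Let the pattern be $M_1$. There is $c(K^0)>0$ such that, for every large $N$ and every sequential $N$-step algorithm, some $x\in K^0$ has $e_q(N,x)=0$ and $e_q(A^N,x)\ge c(K^0)N^{-2}$.*

Proof. For $W_1$, take an interval $S\subset(0,1)$ centred at $\bar s$ and the total mass $d$. For $W_2$, take $S=[1/8,3/8]$ and the total mass $4\Lambda$. Divide $S$ into $m=\lfloor(N-1)/2\rfloor$ parts of equal length $l$. Let $\mu$ consist of $2m$ equal atoms, two in each part, at the relative positions $\{1/5,4/5\}$ or $\{2/5,3/5\}$. All these measures give functions in $K^0$, and the choice within one part affects no measurement outside its interior.

When the algorithm first enters the interior of a part, choose there a pair at distance at least $l/10$ from the node. In parts never entered, choose arbitrarily. At least $m-N/3$ parts receive at most two interior nodes. Each of them contains an atom at distance at least $l/10$ from all nodes, where $\Phi\ge l^2/200$. By (13), $\|U-x\|_1\ge c(K^0)N^{-2}$.

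On the other hand, place one node at the left end of $S$, and one at a small distance $\delta$ to the right of each atom. These $2m+1\le N$ nodes reveal all linear pieces of $x$, so every compatible $y$ satisfies $y\ge x$. Moreover, $U\to x$ uniformly as $\delta\to0$. Hence $e_q(N,x)=0$, q.e.d.

Remark 2. We have not determined the exact value of $a_{\rm pas}$ for $W_1$, nor the least constant in (2) for $M_0$ and $q>1$.
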